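# Retraining Complexity of Pseudo-Label Debiasing for Groupwise Item Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can be debiased by computing fair pseudo-labels and retraining on them. We study how many retrainings any such method needs to become $\varepsilon$-fair and $\varepsilon$-optimal on its sample. The model class is convex and accessible only through an exact trainer, and every group holds a constant fraction of the users. With $m\ge1/\varepsilon$ items, $\Omega(1/\varepsilon)$ retrainings are necessary for every loss in a family containing squared loss and cross-entropy, even for randomized methods that switch losses between calls. For squared loss and squared risk, the complexity is $\Theta(1/\varepsilon)$ for every $m\ge2$. For cross-entropy with a bounded convex Lipschitz risk, it is $\min\{\sqrt{m/\varepsilon},1/\varepsilon\}$ up to logarithmic factors; when $m<1/\varepsilon$, the matching upper bound also requires a smooth risk and a bounded number of constraints. Without convexity, a class of two models can require exponentially many retrainings.

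## Introduction

Recommendation systems decide which users see which loans, jobs and products. Groupwise item fairness asks that each item be shown at similar rates to different groups of users. Zhang et al. (n.d.) propose to enforce it with a trained debiaser, so that no optimization is needed when a new user arrives. Their theorem concerns the exact solution of a constrained training problem. Their algorithm does something simpler: it computes fair pseudo-labels and passes them to an ordinary, unconstrained trainer. They leave its convergence and suboptimality open.

The attraction of pseudo-labels is that the training pipeline stays untouched. However, the trained model need not inherit the fairness of its labels, so one has to relabel and retrain. Retraining is the expensive step, and we ask how often it must be done.

To see the obstacle, consider two scenarios. In the first, an item is shown with probability $\varepsilon$ too often to a group that rarely sees it. Labels cannot be negative, so they push only weakly against this small probability, especially under squared loss. In the second, the model can become fair only by promoting items that currently have probability about $1/m$. Cross-entropy pushes harder than squared loss in the first scenario, but it also resists harder in the second.

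We show that the two effects cancel once $m\ge1/\varepsilon$, for a whole family of losses. Our main result is a lower bound for all pseudo-label methods with black-box access to a convex class, with explicit dependence on the loss and on $m$. It uses two groups and one constrained item. We then match it for squared loss and, up to logarithms, for cross-entropy, under the conditions of Theorem 2. In particular, under squared risk, cross-entropy training needs nearly quadratically fewer retrainings than squared-loss training for a fixed catalogue. It has no such advantage for a large one.

## Fairness Methods and Related Works

Methods that use a trainer as a black box change either its labels or its weights (Kamiran and Calders 2012). The reduction of Agarwal et al. (2018) uses weights, through a cost-sensitive oracle. Alternating between constrained labels and training appears in Bellare, Druck, and McCallum (2009) and in the Moving Targets method of Detassis, Lombardi, and Milano (2021), who apply it to fairness without a formal convergence analysis. Post-processing methods such as that of Xian, Yin, and Zhao (2023) need no retraining, but their output need not belong to the model class. We know of no earlier lower bound on the number of pseudo-label retrainings.

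The closest technical work is in convex optimization. Our hard instance uses the shifted maximum of Nemirovski and Yudin (1983), drawn at random as in the proximal lower bounds of Woodworth and Srebro (2016). Ouyang and Xu (2021) prove $\Omega(1/\varepsilon)$ bounds for first-order methods facing many linear constraints. Aguirre and Ostrovskii (2026) show that deterministic methods cannot accelerate entropy-smooth minimization over $T$ steps on a simplex of dimension $\Omega(T^2)$. The idea of hiding the solution in coordinates of small mass is theirs. Our oracle is different, and our bound covers randomized methods, a family of losses and every catalogue size.

Our upper bounds adapt the accelerated level method of Lan (2015) and the primal-dual method of Chambolle and Pock (2016). Cross-entropy needs two further ingredients. Training minimizes relative entropy in its second argument, whereas a proximal step minimizes it in the first; Lemma 2 simulates the latter with polylogarithmically many trainings. Lemma 3 accelerates these steps at a rate independent of the number of users.

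## Method

### Preliminaries

There are $n$ users and $m\ge2$ items. The users are partitioned into at least two groups, each holding at least a fraction $\pi$ of them. We identify a model with its predictions on these users, an element of $\mathcal Y=(\Delta^m)^n$, where $\Delta^m$ is the probability simplex on the items. The model class is a set $\mathcal F\subseteq\mathcal Y$. We write $a\vee b=\max\{a,b\}$, and $\lesssim$ hides universal constants.

Call $w:(0,1]\to(0,\infty)$ *regular* if $w(t)$ is nonincreasing and $tw(t)$ is nondecreasing. It defines the *regular loss*
$$\ell_w(y,p)=\sum_{j=1}^m\int_{y_j}^{p_j}(t-y_j)\,w(t)\,dt,$$
which is convex in the prediction $p$ and vanishes only at the label $y$. Up to scaling and terms independent of $p$, the choice $w=1$ is squared loss and $w(t)=1/t$ is cross-entropy. Every $w(t)=t^{-a}$ with $0\le a\le1$ is regular.

Given pseudo-labels $y\in\mathcal Y$, the trainer returns
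$$\mathrm{Train}(y)\in\arg\min_{f\in\mathcal F}\sum_i\ell_w(y_i,f_i),$$
with ties broken lexicographically. A *relabeling algorithm* knows everything except $\mathcal F$, which it accesses by calling the trainer. It may be adaptive, randomized and computationally unbounded. Its labels need not be fair.

### Groupwise User-Item Fairness

Let $D_j^{s,s'}(f)$ be the mean of $f_{ij}$ over group $s$ minus its mean over group $s'$. Given tolerances $C_j\ge0$, we call $f$ *$\varepsilon$-fair* if $D_j^{s,s'}(f)\le C_j+\varepsilon$ for all $j,s,s'$, and *fair* if it is $0$-fair. For a non-debiased recommender $u\in\mathcal Y$ and a risk $\Phi$, the sample program of Zhang et al. is
$$\mathrm{OPT}=\min\{R(f):f\in\mathcal F\text{ is fair}\},\qquad R(f)=\frac1n\sum_i\Phi(u_i,f_i).$$
An *$\varepsilon$-solution* is an $\varepsilon$-fair $f\in\mathcal F$ with $R(f)\le\mathrm{OPT}+\varepsilon$. Since $\mathrm{Train}(f)=f$ on $\mathcal F$, one more call turns any such array into a trained model.

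**Assumption 1.** *The class $\mathcal F$ is compact and convex. It contains a fair model, and a model whose entries are all positive.*

Convexity means that the class is closed under averaging predictions. Proposition 1 shows what happens without it.

### Retraining complexity analysis

We now state the main result. Both theorems are proved in the Appendix.

**Theorem 1.** *Let $m\ge2$ and $0<\varepsilon\le1/48$, let $w$ be regular, and suppose that*
$$T=\left\lfloor\frac1{144\,\varepsilon}\sqrt{\frac{w(\varepsilon\vee1/m)}{w(\varepsilon)}}\right\rfloor\ge1 .$$
*Fix any tolerances with $C_1=0$. There are $O(T^3\log 2T)$ users in two equal groups, and a random class $\mathcal F$ satisfying Assumption 1, such that every relabeling algorithm making fewer than $T$ calls outputs an $\varepsilon$-fair member of $\mathcal F$ with probability at most $1/10$.*

*If $m\ge1/\varepsilon$, then $T=\lfloor1/(144\varepsilon)\rfloor$, and the conclusion holds even if the algorithm chooses a new regular loss at every call.*

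The theorem asks only for fairness, so it applies to every risk. The obstacle is specific to relabeling: on the same instances, one training with sample weights returns an exactly fair model.

**Theorem 2.** *Under Assumption 1, for $0<\varepsilon\le1/2$, deterministic relabeling algorithms find an $\varepsilon$-solution with the following numbers of calls.*

*(a) $O(1/(\varepsilon\sqrt\pi))$ calls with squared loss, if $\Phi$ is squared Euclidean distance.*

*(b) $O(\varepsilon^{-1}\log^5(m/\varepsilon))$ calls with cross-entropy, if each $\Phi(u_i,\cdot)$ is convex, $\beta$-Lipschitz in Euclidean norm and $[0,B]$-valued.*

*(c) $O(k\sqrt{m/\varepsilon}\,\log^7(m/\varepsilon))$ calls with cross-entropy, if in addition each $\Phi(u_i,\cdot)$ has a $\beta$-Lipschitz gradient of norm at most $\beta$. Here $k\ge1$ counts the triples $(j,s,s')$ with $s\ne s'$ and $C_j<1$.*

*The constants in (b) and (c) depend only on $\beta$, $B$ and $\pi$.*

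Table 1 combines the theorems. Theorem 1 already holds with $k=2$, so for bounded $k$ the cross-entropy bounds match in both $m$ and $\varepsilon$, up to logarithms.

| Training loss | Items | Lower bound | Upper bound |
|---|---|---|---|
| Any regular loss | $m\ge1/\varepsilon$ | $\Omega(1/\varepsilon)$ | |
| Squared | $m\ge2$ | $\Omega(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| Cross-entropy | $m\ge1/\varepsilon$ | $\Omega(1/\varepsilon)$ | $\tilde O(1/\varepsilon)$ |
| Cross-entropy | $m<1/\varepsilon$ | $\Omega(\sqrt{m/\varepsilon})$ | $\tilde O(k\sqrt{m/\varepsilon})$ |

Table 1: Numbers of retrainings. The upper bounds use the hypotheses of Theorem 2, and $\tilde O$ hides powers of $\log(m/\varepsilon)$.

### Practical Algorithm: Progressive relabeling with cuts

Algorithm 1 attains Theorem 2(a). Its first call is exactly the algorithm of Zhang et al. with squared loss. Each training reveals a halfspace containing $\mathcal F$, which is added to the convex program for the next pseudo-labels.

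**Algorithm 1: Progressive Relabeling with Cuts**

1. Let $K_1$ be the set of fair arrays in $\mathcal Y$. Set $x_0=z_1=\arg\min_{K_1}R$.
2. For $t=1,\dots,T$, with $\theta_t=2/(t+1)$:
   - $y_t=(1-\theta_t)x_{t-1}+\theta_tz_t$ and $f_t=\mathrm{Train}(y_t)$;
   - $K_{t+1}=\{z\in K_t:\langle y_t-f_t,z-f_t\rangle\le0\}$;
   - $z_{t+1}=\arg\min_{K_{t+1}}R$ and $x_t=(1-\theta_t)x_{t-1}+\theta_tz_{t+1}$.
3. Output $\mathrm{Train}(x_T)$.

## Examples

We first work through a toy example in which repeating the algorithm of Zhang et al. is quadratically slower than Algorithm 1. Take squared loss, two items, zero tolerances and $\varepsilon\le1/16$. There are four users $(\xi,s)\in\{\pm1\}^2$, where $s$ is the group. For $a\in[0,1]$, the model $f^a$ shows item 1 with probability $\frac12+a(\xi/4+2\varepsilon s)$. Its disparity is $4\varepsilon a$. Let $\mathcal F$ be this segment and $u=f^1$.

The fair labels nearest to $f^a$ are $\frac12+a\xi/4$. Training on them replaces $a$ by $a/(1+64\varepsilon^2)$. Reaching $\varepsilon$-fairness therefore takes at least $(\log4)/(64\varepsilon^2)$ rounds.

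The second example shows that finite pseudo-dimension, the assumption on the class made by Zhang et al., cannot replace convexity.

**Proposition 1.** *Take two items, two equal groups, zero tolerances, $n$ divisible by $4$ and $\varepsilon<1/128$. There is a random class of two models, one of them fair, on which every relabeling algorithm with a regular loss needs $e^{\Omega(n)}$ calls to output an $\varepsilon$-fair member with probability $2/3$.*

## Conclusion

With black-box access to a convex class and $m\ge1/\varepsilon$ items, no choice of pseudo-labels or regular losses guarantees $\varepsilon$-fairness with fewer than order $1/\varepsilon$ retrainings. Under the hypotheses of Theorem 2, both standard losses attain this rate, cross-entropy up to logarithms. Several questions remain.

- **Many constraints and other losses.** We do not know whether the factor $k$ in Theorem 2(c) is necessary, or whether Theorem 1 is tight for every regular loss.
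- **Specific architectures.** Our hard classes are built for the purpose and offer no known fair fallback, such as a constant recommender. Particular networks may be easier.
- **Inexact training.** Our upper bounds count calls to an exact trainer and do not charge for the computation between calls.

## References

Agarwal, A.; Beygelzimer, A.; Dudík, M.; Langford, J.; and Wallach, H. 2018. A reductions approach to fair classification. In *ICML*.

Aguirre, J. M.; and Ostrovskii, D. M. 2026. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

Bellare, K.; Druck, G.; and McCallum, A. 2009. Alternating projections for learning with expectation constraints. In *UAI*.

Chambolle, A.; and Pock, T. 2016. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159.

Csiszár, I.; and Tusnády, G. 1984. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.

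Detassis, F.; Lombardi, M.; and Milano, M. 2021. Teaching the old dog new tricks: Supervised learning with constraints. In *AAAI*.

Dughmi, S.; and Pour, A. F. 2026. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10.

Kamiran, F.; and Calders, T. 2012. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 33.

Lan, G. 2015. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ouyang, Y.; and Xu, Y. 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185.

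Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*.

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. In *ICML*.

Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. n.d. Model-based debiasing for groupwise item fairness.

## Appendix

Operations on arrays are entrywise. Put $[a]=\frac1n\sum_{i,j}a_{ij}$, $\langle a,b\rangle=[ab]$, $\|a\|^2=[a^2]$ and $\|a\|_1=[|a|]$. Norms of single rows are written $|\cdot|_p$.

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$ and $\mathrm{KL}(a,b)=[\mathrm{kl}(a,b)]$. We use $(a-b)^2/2\le\mathrm{kl}(a,b)\le(a-b)^2/b$ on $[0,1]$, and Pinsker's inequality $\|a-b\|_1^2\le2\,\mathrm{KL}(a,b)$ on $\mathcal Y$. Auxiliary symbols are local to each proof.

### Proof of Theorem 1

Set $\kappa=12\varepsilon\le1/4$, $\delta=1/(4T)$, $\rho=2\kappa\vee1/m$ and $Q=w(2\kappa)/w(\rho)$. Regularity gives $1\le Q\le\rho/(2\kappa)$ and $Q\le w(\varepsilon)/w(\varepsilon\vee1/m)$. Hence
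$$T^2\kappa^2Q\le1/144,\qquad T\kappa\le1/12.\tag{1}$$

**The instance.** Let $b=\lceil128T^2\log(20T^2)\rceil$ and $N=Tb$. There are $N$ *pairs* of users, each with one member in either group. The first group also has $N$ *probes*, and the second has $N$ *anchors*. Put
$$\nu(r)=\Big(r,\tfrac{1-r}{m-1},\dots,\tfrac{1-r}{m-1}\Big).$$
For $h\in(\Delta^m)^N$ and $r\in[\kappa,2\kappa]$, the model $(h,r)$ predicts $h_i$ for both members of pair $i$, $\nu(r)$ for probes and $\nu(\kappa)$ for anchors. Its disparity on item 1 is $(r-\kappa)/2$, and it is fair when $r=\kappa$.

Split the pairs into blocks $B_1,\dots,B_T$ of size $b$. Give each pair an independent uniform item $J_i$, and let $\mu_t(h)=\frac1b\sum_{i\in B_t}h_{iJ_i}$. Let $\mathcal F_l$ consist of the models $(h,r)$ with
$$r\ge\kappa\big(2-\mu_t(h)-t\delta\big)\qquad\text{for all }t\le l,\tag{2}$$
and let $\mathcal F=\mathcal F_T$. This is a polytope. It contains the fair model with $h_{iJ_i}=1$ and $r=\kappa$, and the positive model with uniform $h_i$ and $r=2\kappa$.

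The derivative of $\ell_w$ in the prediction is affine in the label. Up to a constant, pair $i$ therefore contributes $2\ell_w(\bar y_i,h_i)$ to the training loss, where $\bar y_i$ averages its two labels.

For a probe with label $y$, write $q=(1-r)/(m-1)$. Since $r\le1/2$, we have $w(q)/(m-1)=qw(q)/(1-r)\le w(1-r)\le w(r)$. Thus
$$\frac{d}{dr}\ell_w(y,\nu(r))=(r-y_1)\Big(w(r)+\frac{w(q)}{m-1}\Big)\le2rw(r)\le4\kappa w(2\kappa).\tag{3}$$
This is where we use that labels are nonnegative.

**Lemma 1.** *If $|\mu_t(\bar y)-1/m|\le\delta/4$ for all $t\ge l$, then the training loss has the same minimizers on $\mathcal F_l$ and on $\mathcal F$.*

*Proof.* Since $\mathcal F\subseteq\mathcal F_l$, it suffices to show that every minimizer $(h,r)$ on $\mathcal F_l$ lies in $\mathcal F$. Let $d=\mu_l(h)-\mu_l(\bar y)$. We claim that $d\le\delta/2$.

Suppose not. Reset $h$ to $\bar y$ on $B_l$ and raise $r$ to $\min\{r+\kappa d,2\kappa\}$. The result lies in $\mathcal F_l$, so optimality and (3) give
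$$\frac1b\sum_{i\in B_l}\ell_w(\bar y_i,h_i)\le2T\kappa^2w(2\kappa)\,d.$$
Write $a_i=\bar y_{iJ_i}$ and $p_i=h_{iJ_i}$. When $p_i>a_i$, regularity gives
$$\ell_w(\bar y_i,h_i)\ge\tfrac12w(p_i)(p_i-a_i)^2,\qquad\frac1{w(p_i)}\le\frac{1+p_i/\rho}{w(\rho)}.$$
Cauchy–Schwarz over these $i$ yields $d^2\le4T\kappa^2Qd\,(1+\mu_l(h)/\rho)$. Also $\mu_l(h)\le1/m+\delta/4+d\le\rho+3d/2$. By (1) and $Q\le\rho/(2\kappa)$,
$$d\le8T\kappa^2Q+3T\kappa d\le\frac1{18T}+\frac d4 .$$
So $d\le2/(27T)<\delta/2$, a contradiction.

Blocks $t>l$ are unconstrained in $\mathcal F_l$, so $h=\bar y$ on them. Hence
$$\mu_t(h)+t\delta\ge1/m+3\delta/4+l\delta\ge\mu_l(h)+l\delta,$$
and constraint $l$ in (2) implies constraint $t$. ∎

Now simulate the algorithm, answering its $l$-th call with the trainer for $\mathcal F_l$. Pad it to $T-1$ calls and regard its output as query $T$. Query $l$ is then independent of the items $J_i$ in blocks $t\ge l$. By Hoeffding's inequality and a union bound, the hypothesis of Lemma 1 holds for all queries except with probability $2T^2e^{-b/(128T^2)}\le1/10$.

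On that event, induction on $l$ shows that the simulated and true runs coincide. If the output is a model $(h,r)\in\mathcal F$, then $\mu_T(h)\le\frac12+\frac1{16}$, and (2) gives $r-\kappa\ge3\kappa/16$. Its disparity is at least $3\kappa/32>\varepsilon$.

If $m\ge1/\varepsilon$, the instance does not depend on $w$, and Lemma 1 holds for every regular loss. This proves the last assertion. ∎

For the remark on sample weights, give the pairs weight zero and label every probe with item 2. By (3) the loss is strictly increasing in $r$, so training returns $r=\kappa$.

### Proof of Proposition 1

We hide one random hypothesis from the trainer, a standard device (see, e.g., Dughmi and Pour 2026). Use the users above with $N=n/4$, $m=2$ and $\kappa=1/64$. Let $f^0$ have $h_{i1}=1/2$ and $r=2\kappa$, so its disparity is $1/128$. Let $f^1$ have $h_{i1}=1/2+\xi_i/4$ and $r=\kappa$, with independent uniform signs $\xi_i$.

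Normalize $w(1/2)=1$ and fix any labels. A user's loss has derivative $(p-y_1)W(p)$ in the probability $p$ of item 1, where $W(p)=w(p)+w(1-p)\in[1,3]$ on $[1/4,3/4]$. Passing from $f^0$ to $f^1$ changes the losses of the pairs by independent amounts. Each has absolute value at most $3/2$ and mean $2\int_0^{1/4}tW(\frac12+t)\,dt\ge1/16$. By (3) and $2rw(r)\le1$, each probe saves at most $1/64$.

By Hoeffding's inequality, the trainer returns $f^0$ except with probability $e^{-cN}$, for a universal $c>0$. Comparing with the run in which every answer is $f^0$, an algorithm with $M$ calls outputs $f^1$ with probability at most $Me^{-cN}+2^{-N}$. ∎

### Proof of Theorem 2(a)

Here training is Euclidean projection, so every $K_t$ contains the fair members of $\mathcal F$. Thus $R(z_t)\le\mathrm{OPT}$. Since $z_t$ is the projection of $u$ onto $K_t$ and $z_{t+1}\in K_t$, we have $R(z_{t+1})\ge R(z_t)+\|z_{t+1}-z_t\|^2$. Hence $\sum_t\|z_{t+1}-z_t\|^2\le\mathrm{OPT}$.

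The function $G(y)=\frac12\mathrm{dist}(y,\mathcal F)^2$ is convex, with $1$-Lipschitz gradient $y-\mathrm{Train}(y)$. Its linearization at $y_t$ is at most $G(x_{t-1})$ at $x_{t-1}$, and the cut makes it nonpositive at $z_{t+1}$. Therefore
$$G(x_t)\le(1-\theta_t)G(x_{t-1})+\tfrac12\theta_t^2\|z_{t+1}-z_t\|^2 .$$
Divide by $\theta_t^2$ and sum, using $\theta_1=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. The output $f$ then satisfies $\|f-x_T\|\le\theta_T\sqrt{\mathrm{OPT}}$.

As a convex combination of the $z_t$, the array $x_T$ is fair and has risk at most $\mathrm{OPT}$. So $R(f)\le(1+\theta_T)^2\,\mathrm{OPT}$, and by Cauchy–Schwarz $f$ is $\theta_T\sqrt{2\,\mathrm{OPT}/\pi}$-fair. Since $\mathrm{OPT}\le2$, the claim follows. ∎

### Proximal steps from cross-entropy training

From now on the loss is cross-entropy.

**Definition 1.** *A function $g(f)=\frac1n\sum_ig_i(f_i)$ is tame if each $g_i$ is convex and differentiable on $\Delta^m$, with $|\nabla g_i|_\infty\le1$ and $|\nabla g_i(p)-\nabla g_i(q)|_\infty\le|p-q|_1$. We write $\nabla g$ for the array with rows $\nabla g_i$.*

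For a positive array $x$, let $P(g,x)$ minimize $g+\mathrm{KL}(\cdot,x)$ on $\mathcal F$. The point $p=P(g,x)$ is positive, because $\mathcal F$ contains a positive model. For all $f\in\mathcal F$, optimality gives the equivalent inequalities
$$g(f)\ge g(p)-\langle\log(p/x),f-p\rangle,\tag{4}$$
$$g(f)+\mathrm{KL}(f,x)\ge g(p)+\mathrm{KL}(p,x)+\mathrm{KL}(f,p).\tag{5}$$

**Lemma 2.** *Let $g$ be tame, $0<\eta\le1/2$ and $x\in[\eta,1]^{n\times m}$. With $O(\log^3(m/\eta))$ calls one can find $f\in\mathcal F$ with $\|f-P(g,x)\|_1\le\eta$.*

*Proof.* Let $\sigma=c_1(\eta/m)^4$, $L=2+\log(1/\sigma)$ and $\gamma=c_0/L^2$, where first $c_0$ and then $c_1$ are chosen as small universal constants. For $q\in\mathcal Y$ define
$$G(q)=\nabla g(q)+\log\frac{q+\sigma}x,\qquad\bar G_i(q)=\sum_jq_{ij}G_{ij}(q),\qquad r(q)=1-\gamma\big(G(q)-\bar G(q)\big).$$
Then $|G|\le L$, $|r-1|\le2\gamma L\le1/2$ and $q\,r(q)\in\mathcal Y$. Starting from the uniform $q$, repeat
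$$f\leftarrow\mathrm{Train}(q\,r(q)),\qquad q\leftarrow(1-m\sigma)f+\sigma .$$
Let $p$ minimize $g+\mathrm{KL}(\cdot+\sigma,x)$ on $\mathcal F$. Put $r^*=r(p)$, $y^*=pr^*$ and $\Psi(q)=[r^*\mathrm{kl}(p,q)]$. Consider one round, with labels $y=q\,r(q)$ and answer $f$.

*Step 1: training.* This is a variant of the four-point inequality of Csiszár and Tusnády (1984). Optimality of $p$ gives $\langle G(p),f-p\rangle\ge0$, hence $\langle r^*,f-p\rangle\le0$. Optimality of $f$ gives $f>0$ and $[yp/f]\le1$. Summing over the support of $p$,
$$\Psi(f)-\mathrm{KL}(y^*,y)\le\Big[y^*\log\frac{yp}{fy^*}\Big]\le[yp/f]-1\le0 .$$

*Step 2: relabeling.* Fix a user, so that sums run over items. Put
$$t=\log\frac{q+\sigma}{p+\sigma},\quad J=\sum(q-p)t,\quad d=|q-p|_1,\quad v=G(q)-G(p),\quad b=\bar G(q)-\bar G(p).$$
We have
$$d^2\le2J,\qquad\sum(q-p)v\ge J,\qquad\sum pv^2\lesssim LJ,\qquad|b|\le2Ld.\tag{6}$$
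The first bound follows from $(q-p)t\ge2(q-p)^2/(q+p+2\sigma)$ and Cauchy–Schwarz. The second follows from convexity of $g_i$. The third uses $|v|\le d+|t|$, $1+|t|\le L$ and $t(e^t-1)\ge t^2/(1+|t|)$. For the last, $q\mapsto q\cdot\nabla g_i(q)$ is $2$-Lipschitz in $|\cdot|_1$, and each map $q_j\mapsto q_j\log((q_j+\sigma)/x_j)$ is $L$-Lipschitz.

Write $y/(1+\gamma b)=q(r^*+\zeta)$, so that
$$\zeta=\frac{\gamma\,(-v+b(1-r^*))}{1+\gamma b},\qquad|\zeta|\le\tfrac14 .$$
Both $y^*$ and $y$ sum to one, so rescaling $y$ can only increase $\sum\mathrm{kl}(y^*,y)$. Using $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, we get
$$\sum\mathrm{kl}(y^*,y)\le\sum\mathrm{kl}\big(pr^*,q(r^*+\zeta)\big)\le\sum r^*\mathrm{kl}(p,q)+\sum(q-p)\zeta+\sum\frac{p\zeta^2}{r^*}.$$
By (6), the second sum on the right is at most $-\gamma(1-8c_0)J/(1+\gamma b)$. The third is $\lesssim(\gamma^2L+\gamma^4L^4)J\lesssim c_0\gamma J$. For small $c_0$ their total is at most $-\gamma J/4$. With Step 1,
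$$\Psi(f)\le\Psi(q)-\gamma\bar J/4,$$
where $\bar J$ is the average of $J$ over users.

*Step 3: contraction.* Entrywise, $\mathrm{kl}(p,q)=\int_p^q(a-p)\,da/a$ and $q\ge\sigma$. Replacing the denominator by $a+\sigma$ loses at most a factor $2$ if $p\ge q$. If $p<q$, it loses at most a factor $6$, because the upper half of the interval carries at least half of the integral and has $a\ge\sigma/2$. Hence $\mathrm{kl}(p,q)\le6(q-p)t$, and $\Psi(q)\le12\bar J$.

Each training thus multiplies $\Psi$ by at most $1-\gamma/48$. The mixing step raises each $\mathrm{kl}(p,\cdot)$ by at most $-p\log(1-m\sigma)+\sigma$, and so adds at most $6m\sigma$ to $\Psi$. Initially $\Psi\le2\log m$. After $O(L^3)$ rounds, Pinsker's inequality gives $\|f-p\|_1^2\lesssim m\sigma L^2$.

Finally, the objectives defining $p$ and $P(g,x)$ differ by $O(m\sigma L)$ uniformly on $\mathcal Y$. By (5), $\|p-P(g,x)\|_1^2\lesssim m\sigma L$. The choice of $\sigma$ completes the proof. ∎

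### Proof of Theorem 2(b)

It suffices to give a routine with a fixed budget that, for any $v\in[\mathrm{OPT},B]$, returns an $\varepsilon$-fair $f\in\mathcal F$ with $R(f)\le v+\varepsilon/2$. Our routines only return members of $\mathcal F$, so success can be checked, and failure certifies $v<\mathrm{OPT}$. Bisection on $[0,B]$ then finds an $\varepsilon$-solution in $O(\log(1/\varepsilon))$ runs.

Let $Z$ be the set of fair arrays in $\mathcal Y$ with risk at most $v$, and let $f^*\in\mathcal F\cap Z$. Put $h(\lambda)=\max_{z\in Z}\langle\lambda,z\rangle$ and $\Lambda=\{\lambda:|\lambda_i|_2\le1\text{ for all }i\}$. Fix $\eta\le1/m$. Start with $\lambda_0=0$ and uniform $x_0=x_{-1}$, and iterate
$$\lambda_t=\arg\max_{\lambda\in\Lambda}\ \langle\lambda,2x_{t-1}-x_{t-2}\rangle-h(\lambda)-\tfrac12\|\lambda-\lambda_{t-1}\|^2,\qquad x_t=f_t\vee\eta .$$
Here Lemma 2 supplies $f_t\in\mathcal F$ within $\eta^2$ of $p_t=P(\langle\lambda_t,\cdot\rangle,x_{t-1})$.

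We have $\|x_t-p_t\|_1\lesssim m\eta$ and $\log(p_t/x_t)\le|p_t-f_t|/\eta$. Hence $\mathrm{KL}(f^*,x_t)\le\mathrm{KL}(f^*,p_t)+O(m\eta)$. With $d_t=x_t-x_{t-1}$, inequality (5) gives
$$\langle\lambda_t,x_t-f^*\rangle\le\mathrm{KL}(f^*,x_{t-1})-\mathrm{KL}(f^*,x_t)-\tfrac12\|d_t\|^2+O(m\eta).$$
For every $\lambda\in\Lambda$, strong concavity gives
$$\langle\lambda-\lambda_t,x_t-d_t+d_{t-1}\rangle-h(\lambda)+h(\lambda_t)\le\tfrac12\big(\|\lambda-\lambda_{t-1}\|^2-\|\lambda-\lambda_t\|^2-\|\lambda_t-\lambda_{t-1}\|^2\big).$$
Add these, using $h(\lambda_t)\ge\langle\lambda_t,f^*\rangle$ and $2\langle\lambda_t-\lambda_{t-1},d_{t-1}\rangle\le\|\lambda_t-\lambda_{t-1}\|^2+\|d_{t-1}\|^2$. The result is
$$\langle\lambda,x_t\rangle-h(\lambda)\le E_{t-1}-E_t+O(m\eta),\qquad E_t=\mathrm{KL}(f^*,x_t)+\tfrac12\|\lambda-\lambda_t-d_t\|^2 .$$
Since $E_0\le\log m+\frac12$, the average $f\in\mathcal F$ of $f_1,\dots,f_T$ satisfies, by the minimax theorem,
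$$\xi:=\min_{z\in Z}\frac1n\sum_i|f_i-z_i|_2=\max_{\lambda\in\Lambda}\big(\langle\lambda,f\rangle-h(\lambda)\big)\lesssim\frac{\log m}T+m\eta .$$
This $f$ is $(\xi/\pi)$-fair and has risk at most $v+\beta\xi$. Take $T$ of order $\varepsilon^{-1}\log m$ and $\eta$ of order $\varepsilon/m$. Lemma 2 and bisection contribute four more logarithms. ∎

### Proof of Theorem 2(c)

**Lemma 3.** *If $g$ is tame and $\min_{\mathcal F}g\le0$, then $O(\sqrt{m/\varepsilon}\,\log^5(m/\varepsilon))$ calls find $f\in\mathcal F$ with $g(f)\le\varepsilon$.*

*Proof.* It suffices to reach $g(f)\lesssim\varepsilon$. Let $\tau=(\varepsilon/m)^2$. Let $\chi(t)=t-1$ for $t\le1$ and $\chi(t)=\log t$ for $t>1$. For $x\in[\tau,1]^{n\times m}$ define the affine function
$$A_{f,x}(z)=g(f)+\big[f\log(f/x)-z\chi(f/x)\big].$$

*Step 1: two inequalities.* Suppose $f\in\mathcal F$ is within $\tau^2/m$ of $p=P(g,x)$ in $\|\cdot\|_1$. We claim that, for $z\in[0,1]^{n\times m}$,
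$$A_{f,x}(z)\le g(\bar f)+\mathrm{KL}(\bar f,z)+2\tau\quad\text{whenever }\bar f\in\mathcal F\text{ and }\bar f\le z,\tag{7}$$
$$g(f)+\mathrm{KL}(f,z\vee f)\le A_{f,x}(z)+\big[(z-x)^2/x\big].\tag{8}$$

For (7), note that $\bar f\log t-z\chi(t)\le\mathrm{kl}(\bar f,z)$ entrywise. For $t\le1$ this says $\mathrm{kl}(\bar f,tz)\ge0$, and for $t>1$ the left side is nonpositive. Taking $t=p/x$ and using (4) proves (7) for $A_{p,x}$ with no error term. Now $\chi$ is $1$-Lipschitz, and $|a\log a-b\log b|\le\sqrt{|a-b|}$ on $[0,1]$. So replacing $p$ by $f$ costs at most $2\|f-p\|_1/\tau+\sqrt{m\|f-p\|_1}\le2\tau$.

For (8), work entrywise with $\phi(z)=\mathrm{kl}(f,z\vee f)$ and $\alpha(z)=f\log(f/x)-z\chi(f/x)$. The function $\phi$ is continuously differentiable, with $\phi''(z)\le1/z$ almost everywhere. If $f\le x$, then $\alpha$ is its tangent at $x$, so $\phi(z)\le\alpha(z)+\mathrm{kl}(z,x)$. If $f>x$, expanding at $f$ gives $\phi(z)\le\mathrm{kl}(z,f)=\alpha(z)+\mathrm{kl}(z,x)-\mathrm{kl}(f,x)$. Both cases give (8).

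*Step 2: the method.* Let $L=\log(m/\varepsilon)$, $N=\lceil L\sqrt{m/\varepsilon}\rceil$ and $\theta=1/(2N)$. We maintain a convex set $K$ and a pair $\bar f\le\bar x$ with $\bar f\in\mathcal F$. Initially $K=[\tau,1]^{n\times m}$, $\bar f$ is any trained model, and $\bar x$ is all ones.

Run $E=\lceil2L\rceil$ epochs of $N$ steps. At the start of each epoch set
$$a=\bar x,\qquad H(z)=\big[-\log z+z^2/(2a)\big].$$
One step does the following.

1. Set $z=\arg\min_KH$ and $x=(1-\theta)\bar x+\theta z$.
2. Use Lemma 2 to find $f\in\mathcal F$ within $\tau^2/m$ of $P(g,x)$.
3. Intersect $K$ with $\{A_{f,x}\le2m\tau\}$ and set $z'=\arg\min_KH$.
4. Set $x'=(1-\theta)\bar x+\theta z'$ and replace $(\bar f,\bar x)$ by $(f,x'\vee f)$.

If $f^*\in\mathcal F$ has $g(f^*)\le0$, then $\mathrm{KL}(f^*,f^*\vee\tau)\le m\tau$. By (7), $f^*\vee\tau$ is never cut, so $K$ stays nonempty.

*Step 3: an invariant.* We claim that $[\zeta/\bar x]\le2m$ for every $\zeta$ in the current $K$. This holds initially. During an epoch it holds with $a$ in place of $\bar x$, because $K$ only shrinks. For a minimizer $z$ of $H$ on $K$, first-order optimality gives
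$$[\zeta/z]\le m+\big[(z\zeta-z^2)/a\big]\le m+\big[\zeta^2/(4a)\big]\le3m/2 .$$
Apply this to $z'$. Since $1/t$ is convex and decreasing, the update of $\bar x$ preserves the claim.

It follows that $0\le H\le m(1+2L)$ on $K$. Strong convexity gives $H(z')\ge H(z)+\frac12[(z'-z)^2/a]$. Throughout an epoch, $x\ge(1-\theta)^Na\ge a/2$. Hence the terms $[(z'-z)^2/x]$ sum to at most $4m(1+2L)$ over an epoch.

*Step 4: descent.* Let $V=g(\bar f)+\mathrm{KL}(\bar f,\bar x)$, which is initially at most $m+2$. Apply (8) at $x'$, then (7) at $\bar x$ and the cut at $z'$:
$$V_{\rm new}\le(1-\theta)(V+2\tau)+2\theta m\tau+\theta^2\big[(z'-z)^2/x\big].$$
At the end,
$$g(\bar f)\le V\le e^{-E/2}(m+2)+2\tau/\theta+2m\tau+4E\theta^2m(1+2L)\lesssim\varepsilon .$$
There are $EN$ steps, each using $O(L^3)$ calls. ∎

We now build the routine for a level $v\ge\mathrm{OPT}$ required in the proof of (b). Let $M=\max\{\beta,B,1/\pi\}$ and $\varepsilon'=\varepsilon/(4M)$. Let $\mathbf g$ be the vector consisting of $(R-v)/M$ and the $k$ functions $(D_j^{s,s'}-C_j)/M$ with $C_j<1$. Its entries are tame and bounded by $1$ in absolute value. They are all nonpositive at an optimal fair model.

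Maintain a convex subset of $\Delta^{k+1}$, initially the whole simplex. At its centroid $\lambda_t$, use Lemma 3 to find $f_t$ with $\lambda_t\cdot\mathbf g(f_t)\le\varepsilon'$. Then discard every $\lambda$ with $\lambda\cdot\mathbf g(f_t)\le\varepsilon'$. A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum 1960). After $O(k\log(1/\varepsilon'))$ rounds, less than a fraction $(\varepsilon'/2)^k$ of the simplex remains.

Consequently no $\lambda$ has $\lambda\cdot\mathbf g(f_t)>2\varepsilon'$ for all $t$, since otherwise all of $(1-\varepsilon'/2)\lambda+(\varepsilon'/2)\Delta^{k+1}$ would remain. By the minimax theorem and convexity, some convex combination $f$ of the $f_t$ has every entry of $\mathbf g(f)$ at most $2\varepsilon'$. This $f\in\mathcal F$ is $\varepsilon$-fair and has $R(f)\le v+\varepsilon/2$.

Multiplying the costs of Lemma 3, the centroid rounds and the bisection on $v$ gives the stated bound. ∎
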